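\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}

\title{\large Rounds versus Coefficients in Cutting Planes for Constrained Bisubmodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The poly-bimatroid inequalities and variable bounds describe the convex hull of the epigraph of a bisubmodular function of $n$ ternary variables. We study how fast disjunctive cuts in the same variables extend this description to linearly constrained problems, starting from the exact convex hull of the feasible points. In the worst case, closing a fixed fraction of the gap takes $n^{n/2\pm o(n)}$ rounds of variable-disjunction cuts, whether a disjunction involves one variable or all but one. For split disjunctions with coefficients at most $\Gamma$, it takes $n^{\pm o(n)}(1+n^{n/2}/\Gamma)$ rounds, and $O(n^2\log n)$ rounds once $\Gamma\ge n^{n/2+1}$. The lower bounds come from one knapsack constraint that does not depend on the objective. They apply to coupled sensor placement, but not to formulations with auxiliary binary variables.
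\end{abstract}

\section{Introduction}
\label{sect:intro}

Bisubmodular functions model decisions in which every item is either left out or assigned one of two types. Let $N=\{1,\dots,n\}$ and $T=\{0,\pm1\}^n$. We identify $x\in T$ with the disjoint sets $S_1=\{i\mid x_i=1\}$ and $S_2=\{i\mid x_i=-1\}$. A function $f:T\to\mathbb{R}$ is \textit{bisubmodular} if
\[
f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)\qquad\text{for all }x,y\in T.
\]
Here $x\sqcap y$ keeps the entries on which $x$ and $y$ agree and is zero elsewhere, and $x\sqcup y$ is the entrywise sign of $x+y$. Throughout, $f(\mathbf 0)=0$.

Yu and K\"u\c{c}\"ukyavuz \cite{YK} show that the poly-bimatroid inequalities and the bounds on $x$ completely describe
\[
\mathcal{Q}_f=\conv\{(x,z)\in T\times\mathbb{R}\mid z\ge f(x)\}.
\]
Their purpose is to solve constrained problems
\begin{equation}
\label{eq:problem}
z^*=\min\{f(x)\mid x\in\mathcal X\}.
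\end{equation}
We assume that $\mathcal X\ne\emptyset$ consists of the points of $T$ that satisfy some linear inequalities in $x$. With $K=\conv\mathcal X$, this means $K\cap\mathbb Z^n=\mathcal X$. The strongest relaxation that treats the objective and the constraints separately is
\[
\mathcal R^0=\{(x,z)\in\mathcal Q_f\mid x\in K\}.
\]
For a submodular function the variables are binary, and $n$ rounds of variable-disjunction cuts turn the analogous relaxation into the convex hull of the constrained epigraph \cite{Balas}. We determine what happens in the bisubmodular case.

Given a non-empty family $\mathcal A$ of integer matrices with $n$ columns, one \textit{round} of cuts replaces $\mathcal R^k$ by
\begin{equation}
\label{eq:round}
\mathcal R^{k+1}=\bigcap_{A\in\mathcal A}\conv\{(x,z)\in\mathcal R^k\mid Ax\text{ is integral}\}.
\end{equation}
This is the lattice closure of \cite{DGM}, restricted to $\mathcal A$. We use two families.
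\begin{itemize}
\item $\mathcal V_t$ contains the matrices with at most $t$ rows, each a unit vector. It gives all cuts obtained by enumerating the values of $t$ variables.
\item $\mathcal D_{t,\Gamma}$ contains the integer matrices with at most $t$ rows whose square subdeterminants are at most $\Gamma$ in absolute value, where $\Gamma$ is a positive integer or $\infty$. In particular, $\mathcal D_{1,\Gamma}$ gives all split cuts from disjunctions $a^\top x\le b\ \vee\ a^\top x\ge b+1$ with $\|a\|_\infty\le\Gamma$.
\end{itemize}
The coefficients of the cuts themselves are never restricted. Let $z_k=\inf\{z\mid(x,z)\in\mathcal R^k\}$, and let $g_k=z^*-z_k$ be the gap after $k$ rounds. Define $r(\mathcal A,\epsilon)$ as the least $k$ such that $g_k\le\epsilon g_0$ for every instance of \eqref{eq:problem} with $n$ variables.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1)$. The following bounds hold as $n\to\infty$, uniformly in $t$ and $\Gamma$.
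\begin{enumerate}
\item[(a)] $r(\mathcal V_t,\epsilon)=n^{n/2\pm o(n)}$ for $1\le t\le n-1$.
\item[(b)] $r(\mathcal D_{1,\Gamma},\epsilon)=n^{\pm o(n)}(1+n^{n/2}/\Gamma)$. If $\Gamma\ge n^{n/2+1}$, then $r(\mathcal D_{1,\Gamma},\epsilon)=O(n^2\log n)$.
\item[(c)] $r(\mathcal D_{t,\Gamma},\epsilon)\ge n^{(n-t)/2-o(n)}/\Gamma$ for $1\le t\le n$.
\end{enumerate}
\end{theorem}

Enumerating all $n$ variables gives the convex hull in one round. By (a), leaving out a single variable can raise the number of rounds far beyond $3^n$, the number of ternary points. By (b), split cuts close a fixed fraction of the gap in polynomially many rounds, but in the worst case only if the disjunctions have coefficients of size $n^{n/2-o(n)}$. By (c) and Hadamard's inequality, imposing $0.49n$ disjunctions with coefficients $0,\pm1$ simultaneously still requires $n^{\Omega(n)}$ rounds. The obstruction is not tied to a particular objective: under one knapsack constraint, $z_k$ remains a negligible fraction of $\max f$ for \textit{every} bisubmodular $f$ (Theorem \ref{thm:lower}).

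Cook, Kannan and Schrijver \cite{CKS} give a mixed-integer set of infinite split rank. Dash and G\"unl\"uk \cite{DG} and Dash, G\"unl\"uk and Mor\'an \cite{DGM} extend their example to multi-branch and lattice cuts. Owen and Mehrotra \cite{OM} and Del Pia and Weismantel \cite{DW} prove convergence in the limit for variable and split disjunctions, respectively. The closest quantitative lower bound we know is due to Basu et al.\ \cite[Theorem 2.9]{BCDJ}. They force $\Omega(h)$ variable-disjunction cuts in dimension three by placing a vertex of the relaxation at distance $1/h$ from an integer point. We also exploit closeness to an integer point. In our setting, however, both $\mathcal Q_f$ and $K$ are exact convex hulls, so the closeness has to come from the geometry of ternary polytopes. We obtain a matching upper bound, and we allow much stronger disjunctions. On the positive side, Bhardwaj and Narayanan \cite{BN} show that pure integer programs have polynomial split rank, using disjunctions of polynomial encoding length. For \eqref{eq:problem}, part (b) determines the number of bits per coefficient that a polynomial round bound requires, namely $(1/2+o(1))n\log_2n$.

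Section \ref{sect:prelim} collects the known results that we use. Section \ref{sect:lower} constructs the knapsack constraint and proves the lower bounds, and Section \ref{sect:upper} proves the upper bounds. Section \ref{sect:app} treats coupled sensor placement, and Section \ref{sect:conclusion} discusses the scope of the results.

\section{Preliminaries}
\label{sect:prelim}

Let $\mathcal P_f=\{\pi\in\mathbb R^n\mid\pi^\top x\le f(x)\text{ for all }x\in T\}$ and $\hat f(x)=\max\{\pi^\top x\mid\pi\in\mathcal P_f\}$. The poly-bimatroid inequalities are $z\ge\pi^\top x$ for $\pi\in\mathcal P_f$.

\begin{theorem}[Yu and K\"u\c{c}\"ukyavuz \cite{YK}]
For bisubmodular $f$, we have $\mathcal Q_f=\{(x,z)\mid x\in[-1,1]^n,\ z\ge\hat f(x)\}$.
\end{theorem}

The signed greedy algorithm \cite{Bouchet,Qi} shows that $\hat f=f$ on $T$, and that $\hat f$ is linear on every cone
\begin{equation}
\label{eq:cone}
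\{x\mid\sigma_1x_{i_1}\ge\sigma_2x_{i_2}\ge\dots\ge\sigma_nx_{i_n}\ge0\},
\end{equation}
where $(i_1,\dots,i_n)$ is an ordering of $N$ and $\sigma\in\{\pm1\}^n$. Put $M=\max_{x\in T}f(x)\ge0$. Since $\hat f$ is convex and positively homogeneous,
\begin{equation}
\label{eq:norm}
\hat f(x)\le M\|x\|_\infty .
\end{equation}

The sets $\mathcal R^k$ are convex and nested, and they shrink when $\mathcal A$ is enlarged. Each contains all $(x,z)$ with $x\in\mathcal X$ and $z\ge f(x)$, so $z_k\le z^*\le M$. We write $e_j$ for the $j$th unit vector. We often use Hadamard's inequality: a matrix of order $m$ with entries in $[-1,1]$ has determinant at most $m^{m/2}$ in absolute value. Our construction starts from the following theorem.

\begin{theorem}[Alon and Vu \cite{AV}]
\label{thm:AV}
The largest absolute value of an entry in the inverse of an invertible $0/1$ matrix of order $m$ is $m^{(1/2+o(1))m}$.
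\end{theorem}

\section{A Knapsack Constraint and the Lower Bounds}
\label{sect:lower}

For $w\in\mathbb R^n$ and $\rho>0$, let
\[
B_w(\rho)=\{x\in\mathbb R^n\mid w^\top x=1,\ \|x\|_\infty\le\rho\}.
\]
We first give a condition under which points of small objective value survive many rounds. Following such points from round to round is the method of \cite{CKS}.

\begin{lemma}
\label{lem:survive}
Let $0<\delta<\rho\le1$ and $B_w(\rho)\subseteq K$. Suppose that for each $A\in\mathcal A$ there is $q\in B_w(\delta)$ with $Aq$ integral. Then, for every bisubmodular $f$ and every $k\ge0$,
\[
z_k\le M\left(1-(1-\delta)\Big(\frac{\rho-\delta}{\rho+\delta}\Big)^k\right)\le(2k+1)\frac{\delta}{\rho}M .
\]
\end{lemma}

\begin{proof}
Let $\kappa=(\rho-\delta)/(\rho+\delta)$ and $h_k=M(1-\delta)\kappa^k$. We show that $(p,M-h_k)\in\mathcal R^k$ for all $p\in B_w(\delta)$. For $k=0$ this follows from \eqref{eq:norm}.

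Assume the claim for $k$. Fix $p\in B_w(\delta)$ and $A\in\mathcal A$, and take $q$ as in the hypothesis. The point $u=(p-\kappa q)/(1-\kappa)$ satisfies $w^\top u=1$ and $\|u\|_\infty\le\delta(1+\kappa)/(1-\kappa)=\rho$. Hence $u\in K$, and $(u,M)$ is a convex combination of points $(v,M)$ with $v\in\mathcal X$. These points and $(q,M-h_k)$ lie in $\mathcal R^k$ and satisfy the integrality condition for $A$. Since
\[
(p,M-h_{k+1})=\kappa\,(q,M-h_k)+(1-\kappa)(u,M)
\]
and $A$ is arbitrary, the claim holds for $k+1$. The second inequality follows from $1-(1-\delta)\kappa^k\le\delta+k(1-\kappa)$ and $1-\kappa\le2\delta/\rho$.
\end{proof}

Theorem \ref{thm:AV} is known to give $0/1$ polytopes with very large facet coefficients \cite{Ziegler}. We need more than that. All coefficients must be large, and the ternary points on the hyperplane must surround its part near the origin by a wide margin.

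\begin{lemma}
\label{lem:knapsack}
For $n\ge4$ there are numbers $W\ge n^{n/2-o(n)}$ and $n^{-o(n)}\le\rho\le1$, and a vector $w\in\mathbb Q^n$, such that $w_j\ge W$ for all $j\in N$ and
\[
B_w(\rho)\subseteq\conv\{v\in T\mid w^\top v=1\}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: a sign matrix whose inverse is close to rank one.}
Let $m=n-2$, and let $C$ be a $0/1$ matrix of order $m-1$ that attains the maximum in Theorem \ref{thm:AV}. The $\pm1$ matrix
\[
V=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2C\end{pmatrix}
\]
has Schur complement $-2C$, so $-C^{-1}/2$ is a block of $G=V^{-1}$. The largest absolute value $\chi$ of an entry of $G$ therefore satisfies $n^{n/2-o(n)}\le\chi\le m^{m/2}$. After permuting rows and columns of $V$ and negating some columns, we may assume that $G_{11}=\chi$ and $\mu_j:=G_{j1}/\chi\in[0,1]$ for all $j$.

By Jacobi's identity, each $2\times2$ minor of $G$ is, up to sign, a minor of $V$ of order $m-2$ divided by $\det V$. Its absolute value is thus at most $m^{m/2}$. For $\bar y\in\mathbb R^m$ and $\xi=G\bar y$, we get
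\begin{equation}
\label{eq:rankone}
|\xi_j-\mu_j\xi_1|=\frac1\chi\Big|\sum_{i=1}^m(G_{11}G_{ji}-G_{j1}G_{1i})\bar y_i\Big|\le\frac{m^{m/2+1}}{\chi}\|\bar y\|_\infty .
\end{equation}

\textit{Step 2: two more coordinates create the margin.}
Let $s=(3,1,\dots,1)\in\mathbb R^m$ and $\omega=(G^\top s,1,1)\in\mathbb Q^n$, so that $\omega_1\ge3\chi$. Denote the columns of $V$ by $v^1,\dots,v^m$. The sign vectors
\begin{equation}
\label{eq:points}
(v^1,-1,-1),\qquad(-v^j,1,1),\qquad(v^j,1,-1),\qquad(v^j,-1,1)\qquad(2\le j\le m)
\end{equation}
all satisfy $\omega^\top y=1$. Put $\eta=1/(100m^2)$ and $\rho_0=\eta\chi m^{-m/2-1}$. Then $n^{-o(n)}\le\rho_0\le\eta$. We claim that the convex hull of \eqref{eq:points} contains $B_\omega(\rho_0)$.

Take $y=(\bar y,y_{n-1},y_n)\in B_\omega(\rho_0)$ and let $\xi=G\bar y$. By \eqref{eq:rankone}, $|\xi_j-\mu_j\xi_1|\le\eta$ for $j\ge2$. Since $s^\top\xi=1-y_{n-1}-y_n$, it follows that
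\[
\xi_1\,s^\top\mu\ge1-(m+1)\eta\ge1/2 .
\]
As $3\le s^\top\mu\le2m$, we have $\xi_1\ge1/(4m)$ and $\xi_j\ge-\eta$. Define
\[
\alpha=\frac{\xi_1+(y_{n-1}+y_n)/2}{m-1},\qquad\beta=\frac{y_{n-1}-y_n}{4(m-1)} .
\]
Then $\alpha\ge24\eta$ and $|\beta|\le\eta$. Give the four kinds of points in \eqref{eq:points} the weights
\[
\xi_1,\qquad\alpha,\qquad\frac{\alpha+\xi_j}2+\beta,\qquad\frac{\alpha+\xi_j}2-\beta,
\]
respectively. These are non-negative. The first $m$ coordinates of the weighted sum equal $V\xi=\bar y$. The last two equal $-\xi_1+(m-1)(\alpha\pm2\beta)$, which are $y_{n-1}$ and $y_n$. So the weighted sum is $y$. Taking the inner product with $\omega$ shows that the weights add up to one, which proves the claim.

\textit{Step 3: a change of variables makes all coefficients large.}
Reflecting coordinates, we may assume that $\omega\ge\mathbf 0$. It remains true that $B_\omega(\rho_0)$ lies in the convex hull of the sign vectors with $\omega^\top y=1$. Consider the linear map given by $x_i=(y_i-y_{i+1})/2$ for $i<n$ and $x_n=y_n$. It sends $\{\pm1\}^n$ into $T$, and its inverse is $y_i=2(x_i+\dots+x_{n-1})+x_n$. Thus $\|y\|_\infty\le2n\|x\|_\infty$ and $\omega^\top y=w^\top x$, where
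\[
w_j=2(\omega_1+\dots+\omega_j)\quad(j<n),\qquad w_n=\omega_1+\dots+\omega_n .
\]
The lemma holds with $W=3\chi$ and $\rho=\rho_0/(2n)$.
\end{proof}

The two lemmas combine into a bound that is valid for all objectives at once.

\begin{theorem}
\label{thm:lower}
Let $\mathcal X=\{x\in T\mid w^\top x\ge1\}$, with $w$ from Lemma \ref{lem:knapsack}. For every bisubmodular $f$ and every $k\ge0$,
\begin{align*}
z_k&\le(k+1)\,n^{-n/2+o(n)}\,M&&\text{if }\mathcal A=\mathcal V_{n-1},\\
z_k&\le(k+1)\,\Gamma\,t^{t/2}\,n^{-n/2+o(n)}\,M&&\text{if }\mathcal A=\mathcal D_{t,\Gamma}\text{ with }1\le t\le n\text{ and }\Gamma<\infty .
\end{align*}
The $o(n)$ terms depend only on $n$.
\end{theorem}

\begin{proof}
Let $\delta=1/W$ in the first case. In the second case let $\delta=4D/W$, where $D=n2^n\Gamma t^{t/2}$. It suffices to prove $z_k\le(2k+1)M\delta/\rho$. This is trivial if $\delta\ge\rho$, so assume $\delta<\rho$. By Lemma \ref{lem:survive}, it is enough to find, for each $A\in\mathcal A$, a point $q\in B_w(\delta)$ with $Aq=\mathbf 0$.

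If $A$ has a zero column $j$, take $q=e_j/w_j$. This settles the first case, and the matrix $A=0$ in the second.

Now let $A\in\mathcal D_{t,\Gamma}$ be non-zero. Deleting dependent rows does not change the kernel, so assume that $A$ has $r\le t$ rows and rank $r$. The ternary solutions of $w^\top v=1$ span $\mathbb R^n$, because their convex hull contains every $e_j/w_j$. Choose $r$ of them as the columns of a matrix $U$ for which $AU$ is invertible, and let $\nu=(AU)^{-1}Ae_1$.

For every $n\times r$ matrix $U'$ with entries $0,\pm1$, the Cauchy--Binet formula and Hadamard's inequality give
\[
|\det(AU')|\le\binom nr\Gamma r^{r/2}\le D/n .
\]
By Cramer's rule, each $\nu_i$ is such a determinant divided by the non-zero integer $\det(AU)$. Hence $\|\nu\|_1\le D$. The vector $d=e_1-U\nu$ then satisfies
\[
Ad=\mathbf 0,\qquad\|d\|_\infty\le2D,\qquad w^\top d=w_1-\mathbf 1^\top\nu\ge W-D\ge W/2,
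\]
where the last step uses $\delta<1$. So $q=d/(w^\top d)$ lies in $B_w(\delta)$.
\end{proof}

\section{Matching Upper Bounds}
\label{sect:upper}

We return to an arbitrary instance of \eqref{eq:problem}. Choose $\Delta\ge1$ such that $K$ is described by inequalities $a^\top x\le b$ with $a$ and $b$ integral and $\|a\|_1\le\Delta$. One can always take
\begin{equation}
\label{eq:Delta}
\Delta=n^{n/2+1}.
\end{equation}
Indeed, the cone generated by $\{(v,1)\mid v\in\mathcal X\}$ has a description in which each normal is orthogonal to $n$ linearly independent vectors, chosen among the generators and the unit vectors. The $n\times n$ minors of these vectors form such a normal, and they are integers of absolute value at most $n^{n/2}$.

For $c\in T$, let $F_c=\{x\in K\mid x_i=c_i\text{ whenever }c_i\ne0\}$. This is a face of $K$. So if a point of $F_c$ is a convex combination of points of $K$ with positive weights, all of those points lie in $F_c$. The next lemma is where the greedy structure of $\hat f$ enters.

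\begin{lemma}
\label{lem:local}
For all $c\in T$ and $x\in F_c$, we have $z^*-\hat f(x)\le\Delta g_0\|x-c\|_\infty$.
\end{lemma}

\begin{proof}
Let $\lambda=\Delta\|x-c\|_\infty$. If $\lambda\ge1$, the claim follows from the definition of $g_0$. If $\lambda=0$, it follows from $x\in\mathcal X$. Suppose $0<\lambda<1$.

Each defining inequality of $K$ has $|a^\top(x-c)|\le\lambda<1$, so $a^\top c\le b$ by integrality. Thus $c\in\mathcal X$. The point $x'=c+(x-c)/\lambda$ also lies in $K$: an inequality that is tight at $c$ has $a^\top(x-c)\le0$, and any other has slack at least one at $c$.

The points $c$, $x$ and $x'$ lie in a common cone \eqref{eq:cone}. To see this, list the support of $c$ first, and then the other indices by non-increasing $|x_i|$. Therefore
\[
z^*-\hat f(x)=(1-\lambda)(z^*-f(c))+\lambda(z^*-\hat f(x'))\le\lambda g_0 .\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:variable}
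If $\mathcal A\supseteq\mathcal V_1$, then $g_k\le n\Delta g_0/k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $\phi(x)$ be the number of indices with $|x_i|<1$. We prove by induction that $k(z^*-z)\le\Delta g_0\phi(x)$ on $\mathcal R^k$. The case $k=0$ is trivial.

Let $(x,z)\in\mathcal R^{k+1}$. If $x$ is integral, then $z\ge z^*$ and we are done. Otherwise, round the entries of $x$ toward zero to obtain $c$, and choose $i$ with $c_i=0$ and $|x_i|=\|x-c\|_\infty$. Write $(x,z)$ as a convex combination of points of $\mathcal R^k$ with integral $i$th coordinate. These points keep the $\pm1$ entries of $x$, and those with $i$th coordinate $\pm1$ have total weight at least $|x_i|$. Averaging the induction hypothesis and applying Lemma \ref{lem:local} gives
\[
k(z^*-z)\le\Delta g_0\big(\phi(x)-\|x-c\|_\infty\big)\le\Delta g_0\phi(x)-(z^*-z).\qedhere
\]
\end{proof}

Variable disjunctions make slow progress near a ternary point. To move away from such a point, we scale and round the normal of a valid inequality and use the result as a split. Rounding scaled normals, combined with induction over faces, goes back to the Chv\'atal rank bound of Eisenbrand and Schulz \cite{ES}.

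\begin{theorem}
\label{thm:upper}
Let $\mathcal A=\mathcal D_{1,\Gamma}$, $\epsilon\in(0,1)$ and $\theta=\min\{1,\Gamma\epsilon/\Delta\}$. Then $g_{2k}\le\epsilon g_0$ whenever
\[
k\ge\frac{20(n+1)}{\theta}\ln\frac{2^{n+1}\Delta}{\epsilon}.
\]
\end{theorem}

\begin{proof}
We may assume $g_0>0$ and scale $f$ so that $\Delta g_0=1$. Put $\tau=\epsilon/(2\Delta)$ and $\beta=e^{-\theta/20}$. The \textit{height} of a point $(x,z)$ is $h=z^*-z-\tau$.

Consider $c\in T$ with $F_c\ne\emptyset$. By Lemma \ref{lem:local}, the concave function $z^*-\hat f$ on $F_c$ lies below the convex function $\|x-c\|_\infty$. By convex separation, some affine function $\alpha+\ell_c^\top(x-c)$ is at least the former on $F_c$ and at most the latter on $\mathbb R^n$. The second property forces $\alpha\le0$ and $\|\ell_c\|_1\le1$. Writing $L_c(x)=\ell_c^\top(x-c)$, we obtain
\begin{equation}
\label{eq:L}
h+\tau\le L_c(x)\le1\qquad\text{for all }(x,z)\in\mathcal R^0\text{ with }x\in F_c .
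\end{equation}

We prove the following by induction on $k$. If $c\in T$ has $p$ zero entries, and $(x,z)\in\mathcal R^{2k}$ has $x\in F_c$ and height $h>0$, then
\begin{equation}
\label{eq:invariant}
h^{p+1}\le2^{(n+1)p}\beta^kL_c(x).
\end{equation}
For $p=0$ there is no such point, and for $k=0$ the claim follows from \eqref{eq:L}.

Assume \eqref{eq:invariant} for $k$ and all $c$. Fix $c$ with $p\ge1$ zeros, and fix $(x,z)\in\mathcal R^{2k+2}$ with $x\in F_c$ and $h>0$. Set
\[
L=L_c(x)>\tau,\qquad\gamma=\frac1{p+1}\le\frac12,\qquad H=\big(2^{(n+1)p}\beta^kL\big)^\gamma .
\]
We must show $h\le\beta^\gamma H$. Since $h\le L$, we may assume $L>\beta^\gamma H$, and in particular $L\ge\gamma H$. For a point $(y,z')\in\mathcal R^{2k}$ with $y\in F_c$ and height $h'$, define
\[
s=\frac{L_c(y)}L,\qquad E(y,z')=1-\gamma+\gamma s-\frac{h'}H .
\]
The function $E$ is affine, and $E(x,z)=1-h/H$. It has two further properties.

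\begin{enumerate}
\item[(i)] \textit{We always have $E\ge0$, and $E\ge\gamma/20$ if $|s-1|\ge1/2$.}

If $s<0$, then $h'\le Ls\le\gamma Hs$, so $E\ge1-\gamma\ge1/2$. If $s\ge0$, then $h'\le Hs^\gamma$ by \eqref{eq:invariant}. Bernoulli's inequality gives $s^\gamma\le1+2\gamma(\sqrt s-1)$, and hence $E\ge\gamma(\sqrt s-1)^2$. Finally, $(\sqrt s-1)^2>1/20$ when $|s-1|\ge1/2$.

\item[(ii)] \textit{If $|y_i|=1$ for some $i$ with $c_i=0$, then $E\ge1/4$.}

If $s<0$ or $h'\le0$, then $E\ge1/2$. Otherwise, apply \eqref{eq:invariant} to $c+y_ie_i$, which has $p-1$ zeros. With \eqref{eq:L}, this gives $(h')^p\le2^{(n+1)(p-1)}\beta^k$. Multiplying by $h'\le Ls$ yields $(h')^{p+1}\le2^{-(n+1)}H^{p+1}s$, so $h'\le Hs^\gamma/2$. Since $s^\gamma\le1-\gamma+\gamma s$, we get $E\ge(1-\gamma+\gamma s)/2\ge1/4$.
\end{enumerate}

Obtain $a$ by rounding each entry of $\theta\ell_c/(2L)$ to a nearest integer. These entries have absolute value at most $\theta/(2\tau)\le\Gamma$, so $a^\top\in\mathcal D_{1,\Gamma}$. Hence $(x,z)$ is a convex combination of points $(y,z')\in\mathcal R^{2k+1}$ with $y\in F_c$ and $a^\top y\in\mathbb Z$. We claim that each of them has $E\ge\theta\gamma/20$.

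If $|s-1|\ge1/2$, this follows from (i). Otherwise the number
\[
\frac{\theta\,\ell_c^\top(y-c)}{2L}=\frac{\theta s}2\in\Big(\frac\theta4,\frac34\Big)
\]
is at distance at least $\theta/4$ from every integer. It differs from the integer $a^\top(y-c)$ by at most $\|y-c\|_1/2$. Thus $\|y-c\|_1\ge\theta/2$, and some $i$ with $c_i=0$ has $|y_i|\ge\theta/(2p)$. Write $(y,z')$ as a convex combination of points of $\mathcal R^{2k}$ with integral $i$th coordinate. Those with $i$th coordinate $\pm1$ have total weight at least $\theta/(2p)$. By (i) and (ii), $E(y,z')\ge\theta/(8p)\ge\theta\gamma/20$, as claimed.

Averaging gives $1-h/H\ge\theta\gamma/20$, so $h\le\beta^\gamma H$. This completes the induction. Taking $c=\mathbf 0$ in \eqref{eq:invariant}, we conclude that
\[
g_{2k}\le\tau+2^n\beta^{k/(n+1)}=g_0\Big(\frac\epsilon2+2^n\Delta\,e^{-\theta k/(20(n+1))}\Big).
\]
For the stated values of $k$, this is at most $\epsilon g_0$.
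\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from \eqref{eq:Delta}, Proposition \ref{prop:variable} and Theorem \ref{thm:upper}.

For the lower bounds, let $f_0(\mathbf 0)=0$ and $f_0(x)=1$ for all other $x\in T$. This function is bisubmodular by \cite[Lemma 3.5]{YK}, applied to the zero function. Under the constraint of Theorem \ref{thm:lower}, we have $z^*=M=1$, and $0<g_0\le1$ for large $n$. So $g_k\le\epsilon g_0$ requires both $k\ge1$ and $z_k\ge1-\epsilon$. Theorem \ref{thm:lower} now gives all three lower bounds, using $k\ge(k+1)/2$, $\mathcal V_t\subseteq\mathcal V_{n-1}$ and $t^{t/2}\le n^{t/2}$.
\end{proof}

\section{An Application: Coupled Sensor Placement}
\label{sect:app}

In the application of \cite{YK}, temperature sensors are placed at the locations in $S_1$ and humidity sensors at those in $S_2$. The objective is the joint entropy of the readings, which is monotone and bisubmodular \cite{OY}. Theorem \ref{thm:lower} applies to every data set.

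\begin{example}
Suppose that each reading takes at most three values, as in \cite{YK}, so that $M\le n\log_23$. Impose the constraint of Theorem \ref{thm:lower}, with $n$ large. Every feasible plan contains a temperature sensor, and any single temperature sensor is feasible. Thus $z^*$ is the smallest entropy of a single temperature reading. Nevertheless, for each fixed $\zeta<1/2$, the bound after $n^{\zeta n}$ rounds is at most $n^{-(1/2-\zeta-o(1))n}$. This holds for $\mathcal V_{n-1}$, and for splits with polynomially bounded coefficients.
\end{example}

By Proposition \ref{prop:variable}, such behavior requires $K$ to have large coefficients. Exact convergence, however, already fails when we only ask for more temperature sensors than humidity sensors. The function $f_0$ in the next result is the entropy of sensors that all report the same fair bit.

\begin{proposition}
\label{prop:balance}
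Let $f=f_0$, let $\mathcal X$ be given by $|S_1|\ge|S_2|+1$, and let $\mathcal A=\mathcal D_{t,\infty}$ with $1\le t\le n-2$. Then, for all $k\ge0$,
\[
g_k\ge\frac{n-t-1}{n}\Big(\frac{n-t-1}{n+t+1}\Big)^k .
\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:survive} with $w=\mathbf 1$, $\rho=1$ and $\delta=(t+1)/n$. Here $z^*=M=1$, and $B_{\mathbf 1}(1)\subseteq K$ by total unimodularity.

Given $A$, let $Y$ be the span of $\mathbf 1$ and the rows of $A$. It suffices to show that $e_i+Y^\perp$ meets $[-\delta,\delta]^n$ for some $i$, because a common point $q$ has $\mathbf 1^\top q=1$ and $Aq=Ae_i$. Suppose there is no such $i$. Strict separation gives, for each $i$, a vector $v^i\in Y$ with $v^i_i=1>\delta\|v^i\|_1$. The matrix with rows $v^1,\dots,v^n$ has trace $n$ and rank at most $t+1$, and all its eigenvalues have modulus less than $1/\delta$. Thus $n<(t+1)/\delta=n$, a contradiction.
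\end{proof}

For $n=3$ and $t=1$, the face $\mathbf 1^\top x=1$ of this instance is the example of \cite{CKS} in other coordinates. Instances of infinite rank for larger $t$ are known from \cite{DG,DGM}. The new feature is the rate, which is optimal for splits. Together with Theorem \ref{thm:upper}, it gives
\[
r(\mathcal D_{1,\infty},\epsilon)=\Theta\big(n\log(1/\epsilon)\big)\qquad\text{for }n\ge3\text{ and }0<\epsilon\le n^{-n}.
\]

\section{Concluding Remarks}
\label{sect:conclusion}

One linear constraint can put the poly-bimatroid relaxation $n^{n/2-o(n)}$ rounds of variable-disjunction cuts away from a useful bound, and this exponent is the worst possible. For split cuts, the number of rounds trades off inversely against the size of the disjunction coefficients, up to a factor $n^{o(n)}$.

These results concern cuts in the variables $(x,z)$. They are not lower bounds for branch-and-bound, or for the constraint generation algorithm of \cite{YK}, which solves integer master problems. The experiments in \cite{YK} use binary variables with $x=y^1-y^2$ in order to express cardinality constraints. In that space, $2n$ rounds of variable-disjunction cuts give the exact hull \cite{Balas}. Binarization is known to strengthen split cuts \cite{DGH}. Theorem \ref{thm:main} shows that it can reduce the number of variable-disjunction rounds from $n^{n/2-o(n)}$ to $2n$, even when the constraints are linear in $x$ and their convex hull is available. We leave open whether part (c) of Theorem \ref{thm:main} is tight when $t$ is proportional to $n$.

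\end{document}
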